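# How well can M-estimators of functional location resist peaks?

Claude

*Autonomous unpublished manuscript*

**Abstract.** M-estimators of functional location minimize an expected loss of the distance in a Hilbert space. This paper determines how small their maximum contamination bias in the supremum norm can be when both the Hilbert norm and the loss are chosen optimally for a Gaussian model with known covariance. For curves observed at $T$ points and a fixed contamination level $\varepsilon\le 1/4$, the optimal bias has the order of a weighted Schatten norm of the square root of the covariance matrix. The index of this norm is $1$ for losses with non-increasing weights, such as the Huber, Tukey and Hampel losses, and $4/3$ for general smooth non-decreasing losses. For the covariance $\exp(-|t-t'|^\alpha)$ on an equispaced grid, the optimal bias stays bounded in $T$ exactly when $\alpha>1$ in the first case, and exactly when $\alpha>1/2$ in the second. In continuous time with $\alpha\le1$, the bias is infinite for all these losses and every separable Hilbert space, continuously embedded in $L^2[0,1]$, that carries the process. All results concern population values.

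*Keywords:* functional data; Gaussian process; M-estimates of location; maximum bias; peak contamination; Schatten norm; supremum norm

## 1. Introduction

A curve can be outlying on a very short part of its domain. Such peaks are a recognized type of functional outlier [6]. When an estimated center is read point by point, the damage they cause is naturally measured in the supremum norm.

Sinova, González-Rodríguez and Van Aelst [14], building on [8], studied the location estimators that minimize $E[\rho(\|X-h\|)]$ over a Hilbert space of functions. They showed that these estimators can have breakdown point close to $1/2$, with displacement measured in the Hilbert norm. Their simulations include peaks added to an Ornstein–Uhlenbeck process, and they adapt to different outliers by changing the norm ($L^2$ or Sobolev) and the loss (Huber, Tukey or Hampel). We ask how much protection against peaks these two choices can provide.

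The answer has three levels. Let the curves be Gaussian and observed at $T$ points, with covariance matrix $\Sigma$. Let $N_p$ be the largest Schatten $p$-norm of $\operatorname{diag}(\mu)^{1/2}\Sigma^{1/2}$ over probability vectors $\mu$. At a fixed contamination level $\varepsilon\le1/4$, the smallest maximum bias in the supremum norm is as follows. The last column refers to the covariance $\exp(-|t-t'|^\alpha)$ on an equispaced grid.

| Class of estimators | Order of the optimal bias | Bounded as $T\to\infty$ |
|---|---|---|
| Any Hilbert norm, loss with non-increasing weights | $N_1$ | if and only if $\alpha>1$ |
| Any Hilbert norm, any loss satisfying C.1–C.3 below | $N_{4/3}$ | if and only if $\alpha>1/2$ |
| Any translation equivariant functional | $N_2$ | always |

The third row is classical [7], and the first two are proved here. When $N_1/N_2\to\infty$, we determine the constant in the first row up to a factor $1+O(\varepsilon)$. When $N_{4/3}/N_2\to\infty$, we determine the constant in the second row exactly. For the Ornstein–Uhlenbeck model of [14], the optimum in the first row is asymptotically $(1+O(\varepsilon))(\sqrt2/\pi)\,\varepsilon\log T$. With the two norms used in [14], the same losses have bias at least of order $\varepsilon\sqrt T$.

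The closest earlier lower bounds concern the Euclidean norm and the spherical normal law in $\mathbb R^d$. They show that the geometric median and convex M-estimators have Euclidean bias of order $\varepsilon\sqrt d$ [9, 11, 12]. They do not optimize over the norm or cover redescending losses. Steinwart [15] proved a nuclearity condition that is necessary for Gaussian paths to lie in a reproducing kernel Hilbert space of bounded functions, and showed that it fails for the Ornstein–Uhlenbeck process. That obstruction is one step in our continuous-time result. Rescaling by a fractional power of the covariance, and the related factorization norms, are familiar in differential privacy [2, 4, 5]. Non-monotone weights for high-dimensional data were proposed by Rocke [13].

Section 2 defines the bias criterion. Section 3 bounds the bias in a fixed Hilbert space, and in particular constructs contaminations that defeat all losses at once. Section 4 optimizes over the norm. Section 5 treats the covariance family used in [14], and Section 6 contains some concluding remarks.

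## 2. Uniform bias of location M-estimators

As in [14], we consider functions $\rho:[0,\infty)\to\mathbb R$ with the following properties.

**C.1** $\rho$ is continuous and non-decreasing, with $\rho(0)=0$.

**C.2** $\rho(x)/x\to0$ as $x\to0$.

**C.3** $\rho$ is differentiable, and both $\rho'$ and the weight function $\phi(x)=\rho'(x)/x$ are bounded and continuous on $[0,\infty)$, with $\phi(0)$ defined as a limit.

Let $\mathcal R$ be the class of non-constant losses satisfying C.1–C.3. Let $\mathcal R_\downarrow$ be the subclass with $\phi$ non-increasing. It contains the Huber, Tukey and Hampel families. This monotonicity is also one of the assumptions under which the reweighting algorithm of [8, 14] is shown to converge.

Let $X\neq0$ be a centered Gaussian element of a separable Hilbert space $\mathbb H$. Centering costs no generality, by translation equivariance. Throughout, $0<\varepsilon<1/2$ and
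$$\kappa=\frac{\varepsilon}{1-\varepsilon},\qquad z_\varepsilon=\Phi^{-1}\Big(\frac1{2(1-\varepsilon)}\Big).$$
Thus $2\Phi(z_\varepsilon)-1=\kappa$ and $z_\varepsilon\ge\varepsilon$.

**Definition 2.1.** Let $\rho\in\mathcal R$, and let $Y$ have a law $Q$ on $\mathbb H$ with finite first moment. The set $\mathcal M(\rho,Q)$ of contaminated M-location values consists of the minimizers of
$$J(h)=(1-\varepsilon)E[\rho(\|X-h\|)]+\varepsilon E[\rho(\|Y-h\|)].$$

This set is non-empty. Indeed, by Fatou's lemma $J$ is weakly sequentially lower semi-continuous and $\liminf_{\|h\|\to\infty}J(h)\ge\sup\rho$. Moreover $J(0)<\sup\rho$, because $X$ charges every ball around $0$. Each minimizer satisfies the equation behind the Representer theorem of [8, 14],
$$(1-\varepsilon)E[\phi(\|X-h\|)(h-X)]=\varepsilon E[\phi(\|Y-h\|)(Y-h)].\tag{1}$$

For curves observed at $T$ points, we take $X\sim N(0,\Sigma)$ with $\Sigma$ positive definite. Every Hilbert norm on $\mathbb R^T$ has the form $\|f\|^2=f^\top K^{-1}f$ with $K$ positive definite. A scalar factor can be absorbed in the loss, so we normalize $\max_iK_{ii}=1$. Then $\|f\|_\infty\le\|f\|$. If $K_{ii}=1$, the $i$th column $e$ of $K$ satisfies
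$$\|e\|=1,\qquad\langle f,e\rangle=f_i\quad\text{for all }f.\tag{2}$$
For the $L^2$ norm, $e$ is a peak at one grid point.

**Definition 2.2.** The uniform bias and its optimal values are
$$B(K,\rho)=\sup_Q\sup_{h\in\mathcal M(\rho,Q)}\|h\|_\infty,\qquad B_\downarrow=\inf_{K,\ \rho\in\mathcal R_\downarrow}B(K,\rho),\qquad B_{\rm all}=\inf_{K,\ \rho\in\mathcal R}B(K,\rho).$$

Put $\sigma^2=\max_i\Sigma_{ii}$. The classical two-point argument [3, 7] gives
$$B_\downarrow\ge B_{\rm all}\ge\sigma z_\varepsilon\ge\sigma\varepsilon.\tag{3}$$
To recall it, take $i$ with $\Sigma_{ii}=\sigma^2$, and let $f$ be $2z_\varepsilon/\sigma$ times the $i$th column of $\Sigma$. The laws $N(0,\Sigma)$ and $N(f,\Sigma)$ are at total variation distance $\kappa$. Hence $1-\varepsilon$ times the maximum of their densities is an $\varepsilon$-contamination of both, while $\|f\|_\infty=2\sigma z_\varepsilon$. The pointwise median has maximum bias exactly $\sigma z_\varepsilon$.

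For a probability vector $\mu$, let $D_\mu=\operatorname{diag}(\mu)$, and let $\nu_1(\mu)\ge\nu_2(\mu)\ge\cdots$ be the eigenvalues of $\Sigma^{1/2}D_\mu\Sigma^{1/2}$. These are the principal component variances of $X$ in $L^2(\mu)$. Define
$$N_{p,m}=\max_\mu\Big(\sum_{j>m}\nu_j(\mu)^{p/2}\Big)^{1/p},\qquad N_p=N_{p,0}.$$
Then $N_2=\sigma$. For $1\le p\le2$, the inequalities of Minkowski and Hölder give
$$N_{p,m}\ge N_p-m^{1/p-1/2}\sigma,\qquad N_{4/3}^2\le\sigma N_1,\qquad N_1\le\sigma\sqrt T.\tag{4}$$

## 3. Bias in a fixed Hilbert space

Let $\lambda_1\ge\lambda_2\ge\cdots$ be the eigenvalues of the covariance operator of $X$ in $\mathbb H$. In this section, coordinates refer to an orthonormal eigenbasis, including any null directions. Write
$$W=\|X\|^2,\qquad\tau=\sum_j\lambda_j,\qquad s^2=\sum_j\lambda_j^2,\qquad r_0=(E[W^{-1}])^{-1/2}.$$
Thus $W$ has mean $\tau$ and variance $2s^2$. Also put
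$$\Delta(h)=E[\rho(\|X-h\|)]-E[\rho(\|X\|)].$$

We begin with two facts about quadratic forms. The first is the classical Poisson representation of non-central chi-squared laws.

**Lemma 3.1.** *For each $h\in\mathbb H$ there is a variable $V_h\ge0$, independent of $W$, such that $\|X-h\|^2$ has the law of $W+V_h$, and*
$$E[V_h]=\|h\|^2,\qquad\operatorname{Var}(V_h)\le4\lambda_1\|h\|^2.$$
*The function $c\mapsto\Delta(ch)$ is non-negative and non-decreasing on $[0,\infty)$. Moreover, with an independent $\chi_2^2$ variable,*
$$E[\phi(\|X-h\|)(h_j-X_j)]=\phi_jh_j,\qquad\phi_j=E\Big[\phi\Big(\sqrt{W+V_h+\lambda_j\chi_2^2}\Big)\Big].\tag{5}$$

**Proof.** For $\theta>0$,
$$E[e^{-\theta\|X-h\|^2}]=E[e^{-\theta W}]\prod_j\exp\Big(-\frac{\theta h_j^2}{1+2\theta\lambda_j}\Big).$$
The $j$th factor is the Laplace transform of $\lambda_j\chi^2_{2\Pi_j}$, where $\Pi_j$ is Poisson with mean $h_j^2/(2\lambda_j)$. If $\lambda_j=0$, it is that of the constant $h_j^2$. These variables have means $h_j^2$ and variances $4\lambda_jh_j^2$. Let $V_h$ be their independent sum.

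The exponent is quadratic in $h$. Hence, for $c\ge c'\ge0$, $V_{ch}$ has the law of $V_{c'h}$ plus an independent non-negative variable. This proves the assertion on $\Delta$.

Differentiating the transform in $h_j$ gives (5) for $\phi(x)=e^{-\theta x^2}$. Finite signed measures on $[0,\infty)$ are determined by their Laplace transforms, so (5) holds for all bounded measurable $\phi$. □

**Lemma 3.2.** *Let $m\ge4$ and $\lambda_m>0$. Then $W$ has a continuous unimodal density $g$, and*
$$r_0^2\ge\Big(1-\frac2m\Big)\Big(m\lambda_m+\sum_{j>m}\lambda_j\Big),\qquad\|g\|_\infty\le\frac12\Big(m\lambda_m^2+\sum_{j>m}\lambda_j^2\Big)^{-1/2}.$$

**Proof.** If $\sum a_j=A$ and $0\le a_j\le A/m$, concavity of $\log(1+x)$ gives $\prod(1+a_j)\ge(1+A/m)^m$. Put $\tilde\lambda_j=\min(\lambda_j,\lambda_m)$, $\tilde\tau=\sum\tilde\lambda_j$ and $\tilde s^2=\sum\tilde\lambda_j^2$. Then
$$E[W^{-1}]=\int_0^\infty\prod_j(1+2\theta\lambda_j)^{-1/2}d\theta\le\int_0^\infty\Big(1+\frac{2\theta\tilde\tau}m\Big)^{-m/2}d\theta=\frac m{(m-2)\tilde\tau}.$$
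Similarly,
$$|E[e^{i\theta W}]|\le(1+4\theta^2\tilde s^2/m)^{-m/4}\le(1+\theta^2\tilde s^2)^{-1},$$
and Fourier inversion gives the bound on $g$.

Gamma laws are self-decomposable, and this property is preserved by convolutions and weak limits. Every self-decomposable law on the line is unimodal [16]. □

The lower bounds rest on one comparison. Fix a unit vector $e$ and numbers $0\le b<u$, and put $\delta=u-b$. Let $Y=(u+S)e$, where $S\ge0$ is integrable. If $\langle h,e\rangle\le b$, then $\|Y-h\|\ge S+\delta$. Since $\Delta(h)\ge0$,
$$J(h)-J(ue)\ge\varepsilon E[\rho(S+\delta)-\rho(S)]-(1-\varepsilon)\Delta(ue).\tag{6}$$
When the right side is positive, the whole half-space $\{\langle h,e\rangle\le b\}$ is free of minimizers. By (2), this controls the value of the estimate at a given point.

Let $L(v)=\sup_wP(w-v<W\le w)$ be the concentration function of $W$.

**Proposition 3.3.** *Assume $\lambda_4>0$. Let $e$ be a unit vector, $0\le b<u$ and $\delta=u-b$. Suppose that*
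$$E[L(V_{ue})]+\frac{u^2}{2\delta r_0}<\kappa.\tag{7}$$
*Then there is a single law $Q$, supported on the positive multiples of $e$, such that $\langle h,e\rangle>b$ for every $\rho\in\mathcal R$ and every $h\in\mathcal M(\rho,Q)$.*

**Proof.** Write $V=V_{ue}$. Set $F_v(r)=P(r^2-v<W\le r^2)$ for $r\ge0$, and $F_v(r)=0$ for $r<0$. Let $F(r)=E[F_V(r)]$. Since $W$ has support $[0,\infty)$, $F$ is positive on $(0,\infty)$. Hence, for every $\rho\in\mathcal R$,
$$\Delta(ue)=\int_0^\infty\rho'(r)F(r)\,dr>0.$$

For a function $f$, write $f^*(x)=\sup_{x\le r\le x+\delta}f(r)$. We first bound $I=\delta^{-1}\int_{\mathbb R}F^*$.

If $w_0$ is a mode of $g$, then $g(w)-g(w-v)$ is non-negative for $w\le w_0$, non-increasing on $[w_0,w_0+v]$ and non-positive afterwards. So the superlevel sets of $F_v$ are intervals. Passing to $F_v^*$ lengthens each non-empty one by $\delta$. Integrating over the levels gives
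$$\int F_v^*=\delta\sup F_v+\int F_v=\delta L(v)+E\big[\sqrt{W+v}-\sqrt W\big]\le\delta L(v)+\frac v{2r_0}.$$
As $F^*\le E[F_V^*]$, condition (7) yields $I<\kappa$.

Let $S'$ have density $F^*/(\delta I)$, and put $S=\max(S',0)$. This variable is integrable because $F^*(x)\le P(\|X-ue\|>x)$ for $x\ge0$. For each $r\ge0$ we have $P(r-\delta\le S'\le r)\ge F(r)/I$. Therefore
$$E[\rho(S+\delta)-\rho(S)]\ge\int_0^\infty\rho'(r)P(S'\le r\le S'+\delta)\,dr\ge\frac{\Delta(ue)}I.$$
The right side of (6) is positive, and the law of $S$ does not depend on $\rho$. □

For non-increasing weights, the concentration function can be dispensed with.

**Proposition 3.4.** *Assume $\lambda_4>0$, and let $e$ be a unit vector.*

(i) *There is a single law $Q$, supported on the positive multiples of $e$, such that $\langle h,e\rangle>\varepsilon r_0/2$ for every $\rho\in\mathcal R_\downarrow$ and every $h\in\mathcal M(\rho,Q)$.*

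(ii) *If the covariance operator is injective, every $\rho\in\mathcal R_\downarrow$ satisfies*
$$\sup_Q\sup_{h\in\mathcal M(\rho,Q)}\langle h,e\rangle\ge\frac{\varepsilon r_0}{1+4\varepsilon}.$$

**Proof.** Let $\bar\phi=E[\phi(\|X\|)]$, which is positive. The function $w\mapsto\rho(\sqrt w)$ is concave with derivative $\phi(\sqrt w)/2$. Lemma 3.1 therefore gives
$$\Delta(ue)\le\bar\phi u^2/2.\tag{8}$$

(i) Take $b=\delta=\varepsilon r_0/2$ and $u=2b$. Let $k(r)=(r^2-(r-b)_+^2)/2$ and $A=E[1/k(\|X\|)]$. Since $1/k(r)\le1/(br)+2/r^2$,
$$2b^2A\le\frac{2b}{r_0}+\frac{4b^2}{r_0^2}=\varepsilon+\varepsilon^2<\kappa.$$
Let $R$ have law $P(\|X\|\in dr)/(Ak(r))$, and put $S=(R-b)_+$. This variable is integrable and its law does not depend on $\rho$. Monotonicity of $\phi$ gives
$$\rho(S+b)-\rho(S)\ge\int_S^Rx\phi(x)\,dx\ge\phi(R)k(R).$$
The last term has expectation $\bar\phi/A$. By (8), the right side of (6) is at least $\bar\phi\,(\varepsilon/A-2(1-\varepsilon)b^2)$, which is positive.

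(ii) Let $b$ now denote the supremum. It is positive by (i), and we may assume it is finite. Fix $x>0$ and put $y=b/x$. We bound $\phi(x)$ in two ways.

First apply (6) to a minimizer, with $S=0$ and $u=x+b$. Using (8) and $\rho(x)\ge\phi(x)x^2/2$, we obtain
$$\kappa\phi(x)/\bar\phi\le(1+y)^2.\tag{9}$$

Next let $Q$ be the point mass at $xe$. Take $h\in\mathcal M(\rho,Q)$ and put $w=\phi(\|xe-h\|)$. By injectivity, the coefficients in (5) satisfy $0<\phi_j\le\bar\phi$. Equation (1) becomes
$$h_j=xe_j\,\frac{\kappa w}{\kappa w+\phi_j}.$$
It follows that $\|xe-h\|\le x$, and hence $w\ge\phi(x)$. Consequently
$$b\ge\langle h,e\rangle\ge\frac{x\kappa\phi(x)}{\kappa\phi(x)+\bar\phi}.$$
For $y<1$ this says
$$\kappa\phi(x)/\bar\phi\le y/(1-y).\tag{10}$$

Use (10) for $y\le4/5$ and (9) otherwise. In both cases $\kappa\phi(x)/\bar\phi\le y+5y^2$. Setting $x=\|X\|$ and taking expectations gives
$$\kappa\le b/r_0+5(b/r_0)^2.$$
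At $y=\varepsilon/(1+4\varepsilon)$ we have $y+5y^2=\varepsilon(1+9\varepsilon)/(1+4\varepsilon)^2<\kappa$. The claim follows. □

We turn to upper bounds. Parts (ii) and (iii) below use the standard comparison with the true center for bounded losses. The use of a loss close to a jump has a precedent in minimax bias regression [10].

**Proposition 3.5.** *The following bounds hold for all $Q$ and all $h\in\mathcal M(\rho,Q)$.*

(i) *For the Huber loss, with $\phi(x)=\min(1,a/x)$, we have $\|h\|^2\le\varepsilon^2(\tau+2\lambda_1+a^2)/(1-2\varepsilon)$.*

(ii) *If $\varepsilon\le1/4$, there is a loss $\rho\in\mathcal R$, depending only on $\tau$ and $s$, for which $\|h\|^2\le100\,\varepsilon s$.*

(iii) *Fix $\varepsilon$ and $z>z_\varepsilon$. If $\lambda_1/s$ is small enough in terms of $\varepsilon$ and $z$, there is a loss $\rho\in\mathcal R$, not depending on $Q$, for which $\|h\|^2\le2\sqrt2\,zs$.*

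**Proof.** (i) Taking the inner product of (1) with $h$ gives $(1-\varepsilon)\sum\phi_jh_j^2\le\varepsilon a\|h\|$. Since $\phi(x)\ge a(a^2+x^2)^{-1/2}$, Jensen's inequality gives
$$\phi_j\ge a(a^2+\tau+\|h\|^2+2\lambda_1)^{-1/2}.$$
Combining these inequalities and squaring proves the bound.

For the other parts, take $\rho(x)=G(x^2)$. Here $G:[0,\infty)\to[0,1]$ has $G(0)=0$ and a non-zero, non-negative, continuous derivative of compact support. Such a loss belongs to $\mathcal R$. A minimizer satisfies $J(h)\le J(0)$, and hence $\Delta(h)\le\kappa$. By Lemma 3.1, it suffices to show that $\Delta>\kappa$ on the sphere of the asserted radius.

(ii) Choose $G$ with $G'\ge1/(50s)$ on $[\tau-4s,\tau+44s]\cap[0,\infty)$. Chebyshev's inequality gives $P(|W-\tau|\le4s)\ge7/8$. If $\|h\|^2=100\varepsilon s\le25s$, then $E[V_h^2]\le29s\|h\|^2$. Using $\min(v,40s)\ge v-v^2/(160s)$, we get
$$\Delta(h)\ge\frac78\cdot\frac{E[\min(V_h,40s)]}{50s}\ge\frac78\cdot\frac{131}{160}\cdot2\varepsilon>\frac43\varepsilon\ge\kappa.$$

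(iii) Take $z_\varepsilon<z'<z$. Let $G$ rise from $0$ to $1$ between $\tau+\sqrt2sz'$ and $\tau+\sqrt2s(2z-z')$. As $\lambda_1/s\to0$, Lyapunov's theorem shows that $(W-\tau)/(\sqrt2s)$ tends in law to $N(0,1)$. Also $V_h/(\sqrt2s)\to2z$ in probability, uniformly on the sphere $\|h\|^2=2\sqrt2zs$. Thus, on that sphere,
$$\Delta(h)\ge2\Phi(z')-1-o(1)>\kappa.\qquad\square$$

## 4. Optimal choice of the norm and the loss

We return to $\mathbb R^T$, where the $\lambda_j$ are the eigenvalues of $\Sigma K^{-1}$. The next lemma is a duality of the kind used for factorization norms (compare [4, 5]). We need a version that survives deletion of the leading eigenvalues.

**Lemma 4.1.** (i) *For every normalized $K$ and every $m\ge0$,*
$$\sum_{j>m}\lambda_j\ge N_{1,m}^2,\qquad\sum_{j>m}\lambda_j^2\ge N_{4/3,m}^4.$$

(ii) *There is a normalized $K$ with $\tau=N_1^2$ and $\lambda_1\le\sigma N_1$. There is also one with $s=N_{4/3}^2$ and $\lambda_1/s\le(\sigma/N_{4/3})^{2/3}$.*

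**Proof.** (i) Write $D_\mu^{1/2}\Sigma^{1/2}=A_1A_2$, where $A_1=D_\mu^{1/2}K^{1/2}$ and $A_2=K^{-1/2}\Sigma^{1/2}$. In Schatten norms, $\|A_1\|_2^2=\sum\mu_iK_{ii}\le1$. The singular values of $A_2$ are $\sqrt{\lambda_j}$.

Let $A_2'$ be obtained from $A_2$ by setting its $m$ largest singular values to zero. The matrices $A_1A_2$ and $A_1A_2'$ differ by rank at most $m$. So the $(j+m)$th singular value of the first is at most the $j$th of the second. The claims now follow from Hölder's inequalities
$$\|A_1A_2'\|_1\le\|A_1\|_2\|A_2'\|_2,\qquad\|A_1A_2'\|_{4/3}\le\|A_1\|_2\|A_2'\|_4.$$

(ii) For $0<q<1$, let $\mu$ maximize $\operatorname{tr}M^q$, where $M=\Sigma^{1/2}D_\mu\Sigma^{1/2}$, and call the maximum $\Lambda$. All entries of $\mu$ are positive. Otherwise $M$ would be singular, and mixing in a small proportion $\eta$ of the uniform vector would give a value at least $(1-\eta)^q\Lambda+(c\eta)^q>\Lambda$, for some $c>0$.

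The Lagrange conditions therefore say that $\Sigma^{1/2}M^{q-1}\Sigma^{1/2}$ has constant diagonal. Averaging with respect to $\mu$ shows that the constant is $\Lambda$. Hence
$$K=\Lambda^{-1}\Sigma^{1/2}M^{q-1}\Sigma^{1/2}$$
is normalized, and $\lambda_j=\Lambda\nu_j(\mu)^{1-q}$. Take $q=1/2$ and $q=2/3$, and use $\nu_1(\mu)\le\sigma^2$. □

If $\Sigma$ is circulant, the uniform $\mu$ is optimal by concavity and symmetry. The two matrices $K$ are then proportional to $\Sigma^{1/2}$ and $\Sigma^{2/3}$.

**Theorem 4.2.** *For every positive definite $\Sigma$ and $0<\varepsilon<1/2$,*
$$\frac{\varepsilon N_1}5\le B_\downarrow\le\frac{\varepsilon(N_1+\sigma)}{\sqrt{1-2\varepsilon}}.\tag{11}$$
*The upper bound is met by a Huber loss with a suitable norm. Moreover, for every integer $m$ with $4\le m\le T$,*
$$B_\downarrow\ge\frac\varepsilon{1+4\varepsilon}\sqrt{1-\frac2m}\,\big(N_1-\sigma\sqrt m\big).\tag{12}$$

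**Proof.** Take the first matrix of Lemma 4.1(ii) and the Huber loss with $a=\sigma$. Then $\tau+2\lambda_1+a^2\le(N_1+\sigma)^2$. Proposition 3.5(i) and $\|h\|_\infty\le\|h\|$ give the upper bound.

For any normalized $K$, Lemmas 3.2 and 4.1(i), together with (4), give
$$r_0\ge\sqrt{1-2/m}\;N_{1,m}\ge\sqrt{1-2/m}\,\big(N_1-\sigma\sqrt m\big).\tag{13}$$
Choose $e$ as in (2). Proposition 3.4(ii) proves (12).

If $T\ge4$, Proposition 3.4(i) and (13) with $m=4$ give $B_\downarrow\ge\varepsilon(N_1-2\sigma)/(2\sqrt2)$. With (3), this yields $\varepsilon N_1\le(2\sqrt2+2)B_\downarrow\le5B_\downarrow$. If $T<4$, then $N_1\le2\sigma$ and (3) suffices. □

**Theorem 4.3.** (i) *For every positive definite $\Sigma$ and $0<\varepsilon\le1/4$,*
$$\max\Big\{\frac{\varepsilon N_{4/3}}8,\ \min\Big(\frac{\varepsilon N_{1,4}}6,\frac{\sqrt\varepsilon\,N_{4/3,4}}2\Big)\Big\}\le B_{\rm all}\le\min\big(3\varepsilon N_1,\ 10\sqrt\varepsilon\,N_{4/3}\big).$$

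(ii) *Fix $0<\varepsilon<1/2$. Along any sequence of positive definite matrices with $N_{4/3}/\sigma\to\infty$,*
$$B_{\rm all}/N_{4/3}\longrightarrow\big(2\sqrt2\,z_\varepsilon\big)^{1/2}.$$

**Proof.** (i) The upper bounds follow from (11), and from Proposition 3.5(ii) with the second matrix of Lemma 4.1(ii).

Let $b$ be the inner minimum on the left. If $b>0$, then $T\ge5$. Take any normalized $K$, choose $e$ as in (2), and set $u=2b$. We have $E[L(V_{ue})]\le u^2\|g\|_\infty$. By Lemmas 3.2 and 4.1(i) with $m=4$, the left side of (7) is at most
$$\frac{2b^2}{N_{4/3,4}^2}+\frac{2\sqrt2\,b}{N_{1,4}}\le\Big(\frac12+\frac{\sqrt2}3\Big)\varepsilon<\kappa.$$
Proposition 3.3 gives $B_{\rm all}\ge b$, which is also true if $b=0$.

Since $N_{1,4}\ge N_{4/3,4}$, (4) gives $b\ge\varepsilon(N_{4/3}-\sqrt2\sigma)/6$. With (3), this yields $\varepsilon N_{4/3}\le(6+\sqrt2)B_{\rm all}\le8B_{\rm all}$.

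(ii) Write $N=N_{4/3}$. The bound on the upper limit follows from Proposition 3.5(iii) and Lemma 4.1(ii).

For the lower limit, fix $0<z<z_\varepsilon$ and $0<\eta<1$. Put $u^2=2\sqrt2zN^2$ and $\delta=\eta u$. We verify (7) eventually, uniformly in $K$. By (4), $T\to\infty$ and $N_1/N\to\infty$. So (13) shows that $u^2/(2\delta r_0)\to0$ uniformly in $K$.

Fix $m\ge4$ and put $s_m^2=\sum_{j>m}\lambda_j^2$. Lemma 4.1(i) and (4) give $s_m\ge(1-o(1))N^2$, again uniformly. There are two cases.

- If $\lambda_m\ge m^{-1/4}s_m$, Lemma 3.2 gives $E[L(V_{ue})]\le u^2/(2m^{1/4}s_m)$.
- Otherwise, apply the Berry–Esseen theorem to $\sum_{j>m}X_j^2$, in eigencoordinates. Its Lyapunov ratio is at most a constant times $\lambda_m/s_m<m^{-1/4}$. Adding independent terms cannot increase a concentration function, so
$$L(v)\le2\Phi\big(v/(2\sqrt2s_m)\big)-1+Cm^{-1/4}.$$
The right side is concave for $v\ge0$. By Jensen's inequality, $E[L(V_{ue})]$ is at most its value at $v=u^2$.

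In both cases,
$$E[L(V_{ue})]\le2\Phi(z)-1+C_zm^{-1/4}+o(1).$$
As $2\Phi(z)-1<\kappa$, a large fixed $m$ makes (7) hold eventually. Then $B_{\rm all}\ge(1-\eta)u$. Let $z\uparrow z_\varepsilon$ and $\eta\downarrow0$. □

**Remark 4.1.** Remark 3.1 of [14] chooses the tuning constants from the contaminated data. The laws in Propositions 3.3 and 3.4(i) do not depend on the loss, and (3) uses only translation equivariance. Hence the lower bounds in (11) and Theorem 4.3 remain valid when the norm is fixed in advance and the loss is selected, within the relevant class, by any translation invariant rule applied to the contaminated distribution. We do not claim this for the sharper constant in (12).

## 5. Curves with power exponential covariance

Let $X$ be a centered Gaussian process on $[0,1]$ with covariance
$$\gamma_\alpha(t,t')=\exp(-|t-t'|^\alpha),\qquad0<\alpha\le2.$$
The regular curves of [14] have $\alpha=1$ in Models 1–5, which include the peak model, and $\alpha=2$ in Models 6–9.

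### 5.1. Curves observed on a grid

Take the grid $i/T$, $1\le i\le T$, with $T\ge5$. Here $\sigma=1$. The constants implicit in $\asymp$ depend only on $\alpha$.

**Lemma 5.1.** (i) *For $p\in\{1,4/3\}$,*
$$N_{p,4}\asymp N_p\asymp\Big(\sum_{j=1}^Tj^{-p(1+\alpha)/2}\Big)^{1/p}.$$

(ii) *If $\alpha\le1$, the eigenvalues of the covariance operator on $L^2[0,1]$ satisfy $\sum_j\nu_j^{1/2}=\infty$.*

(iii) *If $\alpha=1$, then $N_1=(\sqrt2/\pi)\log T+O(1)$.*

**Proof.** Divide $[0,1]$ into $m$ equal intervals, and replace $X$ on each by its value at the left endpoint. The result lies in a fixed space of dimension $m$, and the error variance is at most $2m^{-\alpha}$ at every point. Thus $\sum_{j>m}\nu_j(\mu)\le2m^{-\alpha}$ for every $\mu$. Hence $\nu_{2m}(\mu)\le2m^{-1-\alpha}$, which proves the upper bound in (i).

For $\alpha=2$, the lower bound on $N_p$ is just $N_p\ge1$. For $\alpha<2$, the spectral density of $\gamma_\alpha$ is the symmetric stable density. It is continuous, positive and asymptotic to a positive multiple of $|\omega|^{-1-\alpha}$ [1].

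Let $\mu$ be uniform on the grid and $n=T$, or let $\mu$ be Lebesgue measure and $n$ arbitrary. For each $\theta$, the functions $f_{k,\theta}(t)=e^{i(2\pi k+\theta)t}$, $1\le k\le n$, are orthonormal in complex $L^2(\mu)$. If $(v_j)$ is a complete eigenbasis of the covariance operator, the spectral representation gives
$$\nu_j\ge c\int_0^1\sum_{k=1}^nk^{-1-\alpha}|\langle v_j,f_{k,\theta}\rangle|^2\,d\theta.$$
By Bessel's inequality, the weights $|\langle v_j,f_{k,\theta}\rangle|^2d\theta$ have total mass at most one. Apply Jensen's inequality to $x^{p/2}$, and sum over $j$ by Parseval's identity. This gives
$$\sum_j\nu_j^{p/2}\ge c^{p/2}\sum_{k=1}^nk^{-p(1+\alpha)/2},$$
which proves the lower bound on $N_p$ and also (ii).

Next take five grid points with common spacing $\lfloor T/5\rfloor/T\in[1/9,1/5]$. By strict positive definiteness and compactness, the smallest eigenvalue of their covariance matrix is at least some $c_\alpha>0$. Using the uniform $\mu$ on these points, and (4), we get $N_{p,4}\ge\max(\sqrt{c_\alpha/5},\,N_p-2)$. This completes (i).

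For (iii), regard $N_1$ as a function of a centered square integrable random vector $\xi$. It is the maximum over $\mu$ of the nuclear norm of the map $\zeta\mapsto(E[\zeta\xi_i])_i$ from $L^2(\Omega)$ to $L^2(\mu)$. It is therefore a seminorm in $\xi$. With a Brownian motion $\beta$, we can write
$$X(t)=X(0)-\int_0^tX(t')\,dt'+\sqrt2\,\beta(t).$$
The integral term has seminorm at most $1$. Indeed, its map factors into $\zeta\mapsto E[\zeta X(\cdot)]\in L^2[0,1]$ and integration from $L^2[0,1]$ to $L^2(\mu)$. Both have Hilbert–Schmidt norm at most $1$.

Let $U$ be the vector $(\beta(i/T)-(i/T)\beta(1))_i$, centered by subtracting the average of its entries. Apart from the integral term, $X-\sqrt2U$ is a sum of three rank-one terms with bounded variances. Hence $N_1(X)=\sqrt2N_1(U)+O(1)$.

The cyclic increments of $U$ are independent $N(0,1/T)$ variables minus their average. So its covariance is circulant, with non-zero eigenvalues $(4T\sin^2(\pi k/T))^{-1}$, $1\le k<T$. The uniform $\mu$ is optimal by concavity and symmetry, and
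$$N_1(U)=\sum_{k=1}^{T-1}\frac1{2T\sin(\pi k/T)}=\frac{\log T}\pi+O(1).\qquad\square$$

The constant $1/\pi$ is the one known for factorizations of the partial sum matrix [5].

**Theorem 5.2.** *For fixed $0<\alpha\le2$, uniformly in $T\ge5$ and $0<\varepsilon\le1/4$,*
$$B_\downarrow\asymp\varepsilon N_1,\qquad B_{\rm all}\asymp\min\big(\varepsilon N_1,\sqrt\varepsilon\,N_{4/3}\big),$$
*with the following orders.*

| Range of $\alpha$ | $N_1$ | $N_{4/3}$ |
|---|---|---|
| $1<\alpha\le2$ | $1$ | $1$ |
| $\alpha=1$ | $\log T$ | $1$ |
| $1/2<\alpha<1$ | $T^{(1-\alpha)/2}$ | $1$ |
| $\alpha=1/2$ | $T^{1/4}$ | $(\log T)^{3/4}$ |
| $0<\alpha<1/2$ | $T^{(1-\alpha)/2}$ | $T^{(1-2\alpha)/4}$ |

*For $\alpha=1$ and any fixed $0<\varepsilon<1/2$,*
$$\frac{\sqrt2}\pi\,\frac\varepsilon{1+4\varepsilon}\le\liminf_{T\to\infty}\frac{B_\downarrow}{\log T}\le\limsup_{T\to\infty}\frac{B_\downarrow}{\log T}\le\frac{\sqrt2}\pi\,\frac\varepsilon{\sqrt{1-2\varepsilon}}.$$

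**Proof.** Insert Lemma 5.1 in Theorems 4.2 and 4.3(i). For the last lower bound, let first $T$ and then $m$ tend to infinity in (12). □

The two customary norms are far from this optimum.

**Proposition 5.3.** *Let $\alpha=1$ and $T\ge5$. Let the squared norm be either*
$$\frac1T\sum_if_i^2\qquad\text{or}\qquad\frac1T\sum_if_i^2+T\sum_{i<T}(f_{i+1}-f_i)^2.$$
*Then every $\rho\in\mathcal R_\downarrow$ has uniform bias at least $c\,\varepsilon\sqrt T$, where $c>0$ is an absolute constant.*

**Proof.** By Proposition 3.4(i), it suffices to show that $E[W^{-1}]\le C/T$ after normalization.

The first norm becomes the Euclidean norm. Put $n=\lfloor T/5\rfloor$ and $W_i=\sum_{k=0}^4X((i+kn)/T)^2$ for $1\le i\le n$. By the proof of Lemma 5.1, each $W_i$ dominates a fixed positive multiple of a $\chi_5^2$ variable. Hence $E[W^{-1}]\le n^{-2}\sum_iE[W_i^{-1}]\le C/T$.

For the second norm, the constant vector $1$ has norm one, so normalization can only increase the norm. Given the past, each increment of $X$ is normal with variance $1-e^{-2/T}\ge1/T$. Successive conditioning gives $E[e^{-\theta W}]\le(1+2\theta)^{-(T-1)/2}$. Integrating over $\theta>0$ yields $E[W^{-1}]\le1/(T-3)$. □

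### 5.2. Curves observed in continuous time

In the framework of [14], one Hilbert space must contain the entire curves. For $\alpha\le1$, no loss then gives a finite uniform bias. Here $\|\cdot\|_\infty$ denotes the essential supremum.

**Theorem 5.4.** *Let $0<\alpha\le1$ and $0<\varepsilon<1/2$. Let $\mathbb H$ be any separable Hilbert space continuously embedded in $L^2[0,1]$, and let $X$ be a centered Gaussian element of $\mathbb H$ with covariance function $\gamma_\alpha$. For every $A>0$ there is a law $Q$ such that*
$$\|h\|_\infty>A\qquad\text{for every }\rho\in\mathcal R\text{ and every }h\in\mathcal M(\rho,Q).$$
*If instead $1<\alpha\le2$, there is such a space in which every Huber loss has finite uniform bias.*

**Proof.** The set $\mathcal C=\{h\in\mathbb H:\|h\|_\infty\le A\}$ is closed and convex. We claim that it contains no ball around $0$. This step is the nuclearity argument of [15, Corollary 3.3].

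Suppose otherwise, so that $\|f\|_\infty\le c\|f\|$ on $\mathbb H$. Let $f_1,\dots,f_n$ be orthonormal. Applying this inequality to their rational linear combinations gives $\sum_jf_j(t)^2\le c^2$ almost everywhere. Thus the embedding into $L^2[0,1]$ is Hilbert–Schmidt. So is the square root of the covariance operator in $\mathbb H$. Their product is then nuclear, and its singular values are $\nu_j^{1/2}$. This contradicts Lemma 5.1(ii).

The covariance operator has infinite rank, so Lemma 3.2 applies. Choose $b>0$ with $4b^2\|g\|_\infty+2b/r_0<\kappa$. There is an $f\notin\mathcal C$ with $\|f\|\le b$. Separating $f$ from $\mathcal C$ gives a unit vector $e$ with $\langle h,e\rangle\le b$ on $\mathcal C$. Proposition 3.3, with $u=2b$, places every minimizer outside $\mathcal C$.

For $\alpha>1$, take the Sobolev space $W^{r,2}[0,1]$ with $1/2<r<\alpha/2$. It embeds continuously in $L^\infty$. It carries $X$ because
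$$\int_0^1\!\!\int_0^1\frac{E[(X(t)-X(t'))^2]}{|t-t'|^{1+2r}}\,dt\,dt'<\infty.$$
Proposition 3.5(i) completes the proof. □

**Remark 5.1.** For $1/2<\alpha\le1$, the optimal bias $B_{\rm all}$ is bounded over all grids, yet the bias is infinite in continuous time. These statements are compatible. Every normalized grid norm has $E[\|X\|^2]\ge N_1^2\to\infty$. The losses of Proposition 3.5(ii) are centered at this diverging value, and their bias depends only on the fluctuations of $\|X\|^2$ around it. For the second norm of Lemma 4.1(ii), those fluctuations remain bounded.

## 6. Concluding remarks

At Gaussian models and a fixed contamination level $\varepsilon\le1/4$, the resistance of Hilbert-norm M-estimators to peaks is governed by $N_1$ for non-increasing weights and by $N_{4/3}$ for general losses. In the first class, a Huber loss with the right norm is optimal up to an absolute factor, so the Tukey and Hampel losses cannot improve the order. For the Ornstein–Uhlenbeck model, changing the norm reduces the bias from at least order $\varepsilon\sqrt T$ to order $\varepsilon\log T$. Within this framework, removing the logarithm requires weights that are not monotone.

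These results have three limitations. They concern population values, so sampling error is not included. The upper bounds use the covariance of the regular curves. The lower bounds allow a data-driven loss in the sense of Remark 4.1, but require the norm to be fixed before the contamination is chosen. Norms estimated from contaminated samples, and the computation of the estimators with non-monotone weights, are left for further study.
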